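# One Growth Inequality for Partially Monotone Submodular Maximization with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms for submodular maximization with a knapsack constraint keep part of their guarantees when the objective is only partially monotone. Cheng and Tang (2026) express this in a growth template theorem, which they instantiate for five algorithms using an auxiliary objective, a tuning parameter and five separate analyses. We give a short, self-contained proof of the theorem and all five instantiations. The four deterministic guarantees follow by substituting constants into one inequality, and the randomized guarantee follows from a direct comparison of costs. Every bound is at least as strong as the original for every value of the tuning parameter.

## 1 INTRODUCTION

Many selection problems in machine learning ask for a valuable set of items within a budget, where value has diminishing returns. The standard method repeatedly adds the item with the largest gain per unit cost. For monotone objectives, comparing the result with the best singleton gives a constant approximation ratio (Wolsey, 1982; Tang et al., 2021). Trying one extra item at every step gives $1/2$ (Yaroslavtsev et al., 2020), and doing so from every singleton gives $0.6174$ (Feldman et al., 2023). Running plain greedy from every pair gives $\alpha:=1-1/e$ (Kulik et al., 2021; Feldman et al., 2023).

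Mualem and Feldman (2022) measure partial monotonicity by a ratio $m\in[0,1]$. Cheng and Tang (2026) apply this measure to the knapsack constraint. They call a greedy algorithm *PF-respecting* if it never adds an item of negative marginal gain. Their main theorem states that such an algorithm, started from a seed set $Y$, satisfies

$$f(S_{\rm out})\ge A(m,\lambda)f(\mathrm{OPT})+B(m,\lambda)f(Y),$$

where $\lambda\ge1$ is a tuning parameter and the coefficients depend on the algorithm. Every PF-respecting algorithm satisfies this with $(A,B)=(0,1)$. No positive $A$ works for all of them, since such an algorithm may add nothing. The content of the theorem therefore lies in the coefficients given for five algorithms: Positive Modified Greedy (PMG), Positive Greedy+Max (PG+Max), Two Set Enumeration Positive Greedy (2EPG), One Set Enumeration Positive Greedy+Max (1EPG+Max), and Sample Greedy (SG).

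The difficulty is that expensive optimal items stop fitting before the run ends. Analyses that follow the run past this point usually lead to an optimization over unknown costs. For PMG, Cheng and Tang solve a nonlinear program by a sign analysis with six cases and further subcases.

**Our contributions.** We discount the budget spent after the costliest optimal item stops fitting. The run then splits into four phases whose lengths make all costs cancel. The result is one inequality, Theorem 3.1, which covers all four deterministic algorithms. Together with a short argument for SG, it gives the template in the following form.

**Theorem 1.1.** *Let $f$ be non-negative, submodular and $m$-monotone. Each of the five algorithms satisfies*

$$f(S_{\rm out})\ge A\,f(\mathrm{OPT})+B\,f(Y)$$

*with the seed and coefficients in Table 1. For SG the bound holds in expectation.* (See Corollaries 3.1.1–3.1.5.)

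| Algorithm | Seed $Y$ | $A$ | $B$ | $(\kappa,\eta)$ |
|---|---|---|---|---|
| PMG | $\emptyset$ | $2m/5$ | $0$ | $(1/3,0)$ |
| PG+Max | $\emptyset$ | $m/2$ | $1/2$ | $(0,1)$ |
| 2EPG | best pair in OPT | $\alpha m$ | $1-3\alpha/2>0$ | $(0,0)$ |
| 1EPG+Max | best singleton in OPT | $m/2$ | $1/2$ | $(0,1)$ |
| 1EPG+Max | best singleton in OPT | $5m/8$ | $0$ | $(1/3,1/5)$ |
| SG | $\emptyset$ | $\max\{2m/5,h_4(m)\}$ | $0$ | – |

Table 1: The coefficients, and the parameters of Theorem 3.1 that produce them. The function $h_4$ is defined in Section 3.6.

Appendix E checks that these bounds imply those of Cheng and Tang for every $\lambda$. Their inapproximability theorem is a separate result, which we do not treat.

## 2 PRELIMINARIES

Let $V$ be a finite set and let $f:2^V\to\mathbb R_{\ge0}$. Write $S+v:=S\cup\{v\}$ and $f(v\mid S):=f(S+v)-f(S)$. We assume that $f$ is *submodular*: $f(v\mid S)\ge f(v\mid T)$ for $S\subseteq T$ and $v\notin T$. We also assume that it is *$m$-monotone*: $f(T)\ge mf(S)$ for $S\subseteq T$.

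Each item has a cost $0<c(v)\le b$, where $b$ is the budget. A set $S$ is *feasible* if $c(S):=\sum_{v\in S}c(v)\le b$. An item $v\notin S$ *fits* $S$ if $S+v$ is feasible, and its *density* is $f(v\mid S)/c(v)$. Let $v^*$ maximize $f(\{v\})$.

Fix an optimal feasible set $O=\mathrm{OPT}$ and put $\tau:=mf(O)$. Partial monotonicity enters our proofs only through

$$f(S\cup O)\ge\tau\qquad\text{for all }S\subseteq V.\tag{1}$$

*Positive Greedy* starts from a feasible seed $Y$ and repeatedly adds an item of maximum density among those that fit. It stops when nothing fits or that density is negative. Ties are arbitrary. Its *run* is the resulting sequence $Y=S_0\subset\dots\subset S_l$.

## 3 THEORETICAL RESULTS

We first state the growth inequality and then its consequences for the five algorithms. Complete proofs are in Appendices B–D.

### 3.1 Growth Template

Consider any algorithm that runs Positive Greedy from a seed $Y\subseteq O$ and outputs a set of value $a:=f(S_{\rm out})\ge f(S_l)$. Call the run *augmented* if also $a\ge f(S_i+v)$ whenever $S_i+v$ is feasible. Put $z:=\tau-a$, and let $x\ge0$ satisfy $f(o\mid Y)\le x$ for all $o\in O\setminus Y$.

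**Theorem 3.1.** *Let $\kappa,\eta\ge0$ and $2\kappa+\eta\le1$. If $\kappa>0$, assume $x\le(1-\kappa)z$. If $\eta>0$, assume that the run is augmented. Then*

$$(1+\eta)\,e^{1-\eta}\,z\;\le\;\tau-f(Y)+\big(e^{\kappa}+e^{1-\eta-\kappa}-2\big)\,x.\tag{2}$$

*Proof sketch.* Giving up the $j$ costliest items of $O\setminus Y$ loses at most $jx$. While the others fit, the greedy value therefore approaches $\tau-jx$ at least exponentially fast. We apply this with $j=2,1,0$ in turn, and finish with the linear growth that augmentation provides. Appendix C.1 gives the full proof. ∎

### 3.2 Positive Modified Greedy (PMG)

PMG runs Positive Greedy from $\emptyset$ and returns the better of $S_l$ and $\{v^*\}$.

**Corollary 3.1.1.** *PMG satisfies $f(S_{\rm out})\ge\frac25mf(O)$.*

### 3.3 Positive Greedy+Max (PG+Max)

PG+Max runs Positive Greedy, by default from $\emptyset$, and returns the best feasible set of the form $S_i$ or $S_i+v$. Its run is thus augmented.

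**Corollary 3.1.2.** *From any seed $Y\subseteq O$, PG+Max satisfies $f(S_{\rm out})\ge\frac12mf(O)+\frac12f(Y)$.*

### 3.4 Two Set Enumeration Positive Greedy (2EPG)

2EPG runs Positive Greedy from every feasible pair. It returns the best of the resulting sets, $\{v^*\}$ and $\emptyset$.

**Corollary 3.1.3.** *If $Y$ is a most valuable pair in $O$, then 2EPG satisfies $f(S_{\rm out})\ge\alpha mf(O)+(1-\frac32\alpha)f(Y)$.*

### 3.5 One Set Enumeration Positive Greedy+Max (1EPG+Max)

1EPG+Max runs PG+Max from every singleton. It returns the best of the resulting sets and $\emptyset$.

**Corollary 3.1.4.** *If $Y$ is a most valuable singleton in $O$, then 1EPG+Max satisfies*

$$f(S_{\rm out})\ge\max\left\{\tfrac12mf(O)+\tfrac12f(Y),\ \tfrac58mf(O)\right\}.$$

If $O$ is too small to contain the seed in either of the last two corollaries, take $Y=O$. The output is then optimal, and the bounds hold because $A+B\le1$.

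### 3.6 Sample Greedy (SG)

The procedure $\mathrm{SG}(p)$ modifies PMG as follows. Each item about to be added is accepted with probability $p$, independently, and is otherwise discarded permanently.

Let $p(y):=\sqrt{(2-y)/(1-y)}-1$ and fix $\delta\in(0,1/5)$. SG returns the best result of $\mathrm{SG}(p)$ over $p=1$, $p=1/2$, and $p=p(y)$ for all multiples $y$ of $\delta$ in $[0,1/5]$.

**Corollary 3.1.5.** *SG satisfies $\mathbb E f(S_{\rm out})\ge\max\{2m/5,h_4(m)\}f(O)$, where*

$$h_4(m):=\begin{cases}(1+m)/6,&m\ge1/5,\\ \big(\sqrt{2-m}-\sqrt{1-m}\big)^2-O(\delta),&m<1/5.\end{cases}$$

## 4 DISCUSSION

At $m=1$, our ratio $2/5$ for PMG exceeds the value $1-e^{-1/2}\approx0.393$ of Cheng and Tang. It is below the exact monotone ratio, about $0.42944$, which Baliga et al. (2026) determine with computer assistance.

For 1EPG+Max, the substitution $\kappa=0$, $\eta=1-\ln2$, $x=f(Y)$ turns (2) into $(4-\ln4)z\le\tau$. This recovers the ratio $0.6174$ of Feldman et al. (2023) in one line.

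Cheng and Tang state a bound for 1EPG+Max that equals $5/8$ at $m=1$. However, the last step of their Lemma G.5 uses a lower bound of $1/e$ on an auxiliary function where an upper bound is needed. Corollary 3.1.4 shows that their stated bound is nevertheless true. We know of no earlier complete proof of $5/8$ for this algorithm. Jiang et al. (2026) reach $1-1/e$ for monotone objectives without enumerating pairs, but use a more elaborate algorithm.

## 5 CONCLUSIONS

The growth template needs no auxiliary objective, because the single fact (1) accounts for partial monotonicity. Once the late part of the run is discounted, one calculation gives the guarantees of all four deterministic algorithms.

## References

G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, and R. Reiffenhäuser. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. *JAIR*, 74:661–690, 2022.

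K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

T. Cheng and X. Tang. Partial monotonicity for submodular maximization with a knapsack constraint. In *AISTATS*, PMLR 300:2764–2772, 2026.

M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. *Algorithmica*, 85(5):1332–1371, 2023. Numbering follows arXiv:2007.04937.

A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. arXiv:1003.1517, 2010.

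Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. *Operations Research Letters*, 49(4):507–514, 2021.

L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. In *NeurIPS*, 2022.

J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.*, 5(1), 2021.

L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research*, 7(3):410–425, 1982.

G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020.

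# Supplementary Materials

## A Discussion of Technical Distinctions

The closest earlier analysis is that of Feldman et al. (2023). Lemma B.1 is essentially their Lemma 4 and Observation 8, with $\tau$ in place of the optimum. The bound on marginal gains over a best pair is also theirs. The other borrowed ideas are these:

- Setting aside the costliest optimal item comes from Yaroslavtsev et al. (2020).
- Comparison with $f(S\cup O)$ is used by Gupta et al. (2010) and Mualem and Feldman (2022).
- Switching between differential inequalities appears in Kulik et al. (2021) and Feldman et al. (2023).
- Tang et al. (2021) follow the run after an optimal item stops fitting. Baliga et al. (2026) and Jiang et al. (2026) use the two largest costs for this purpose.

Our addition is the discount together with the phase lengths that cancel the costs. The known monotone proofs for Greedy+Max and pair enumeration are already short, and here they become special cases of (2). The main saving is for PMG and 1EPG+Max. We need no nonlinear program, no implicitly defined function and no optimization over costs.

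For SG, we follow the charging scheme of Amanatidis et al. (2022), which builds on Feldman et al. (2017). We replace their evolving fractional comparison set by one comparison of costs.

## B Useful Lemmas

In the setting of Section 3.1, list $O\setminus Y$ as $o_1,o_2,\dots$ with costs $c_1\ge c_2\ge\cdots$. Put $c_j=0$ beyond the end of the list. Let $H_j$ consist of the first $j$ items, or all of them if there are fewer, and let $C_j:=\sum_{i>j}c_i$.

Put $t_i:=c(S_i)-c(Y)$. Let $g$ interpolate the points $(t_i,f(S_i))$ linearly and stay constant after $t_l$. Let $S(t)$ be the last $S_i$ with $t_i\le t$. The right derivative $g'(t)\ge0$ is the density of the item added to $S(t)$, or $0$ if the run has ended. In particular, $f(S(t))\le g(t)\le a$.

**Lemma B.1.** *For $t\ge0$ and integers $j\ge0$:*

1. *If $t\le C_0-c_{j+1}$, then $C_j\,g'(t)\ge\tau-g(t)-jx$.*
2. *If the run is augmented, $j\ge1$ and $t\le C_0-c_j$, then $C_j\,g'(t)\ge z-(j-1)x$.*

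*Proof.* Let $S=S(t)$. In both parts, every $o\in O\setminus(S\cup H_j)$ fits $S$, since

$$c(S)+c(o)\le c(Y)+t+c_{j+1}\le c(O)\le b.$$

Hence $f(o\mid S)\le c(o)g'(t)$, by the greedy rule if the run continues and by the stopping rule otherwise. By (1) and submodularity,

$$\tau\le f(S\cup O)\le f(S\cup H_j)+C_j\,g'(t).$$

Each item of $H_j$ adds at most $x$ to any superset of $Y$. So $f(S\cup H_j)\le g(t)+jx$, which proves part 1. In part 2 the set $S+o_j$ is feasible as well (read it as $S$ if $o_j$ does not exist). Its value is at most $a$, so $f(S\cup H_j)\le a+(j-1)x$. ∎

The next lemma is needed only for SG. It is due to Mualem and Feldman (2022), extending Buchbinder et al. (2014). We include the standard proof.

**Lemma B.2.** *If a random set $S$ contains each item with probability at most $p$, then $\mathbb E f(S\cup O)\ge(1-(1-m)p)f(O)$.*

*Proof.* List $V\setminus O$ as $v_1,\dots,v_k$ so that $p_i:=\Pr[v_i\in S]$ is non-increasing. Put $p_{k+1}=0$ and $O_i=O\cup\{v_1,\dots,v_i\}$. Submodularity gives $f(S\cup O)\ge f(O)+\sum_{v_i\in S}f(v_i\mid O_{i-1})$. Taking expectations, summing by parts and using (1),

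$$\mathbb E f(S\cup O)\ge(1-p_1)f(O)+\sum_{i=1}^k(p_i-p_{i+1})f(O_i)\ge(1-p_1)f(O)+p_1\tau.$$

The claim follows from $p_1\le p$. ∎

## C Details of Theoretical Results

### C.1 Proof of Theorem 3.1

**Discounting.** We follow the run for $0\le t\le C_0-c_2$, counting each unit of budget spent after $t=C_1=C_0-c_1$ as only $\kappa$ units. The discounted length is $T:=C_1+\kappa(c_1-c_2)$. Formally, for $s\in[0,T]$ let

$$d(s):=\tau-g(t(s)),\qquad t(s):=\begin{cases}s,&s\le C_1,\\ C_1+(s-C_1)/\kappa,&s>C_1.\end{cases}$$

The second case is empty if $\kappa=0$. The function $d$ is continuous, piecewise linear, non-increasing and at least $z$. We claim that, except at finitely many points,

$$-C_j\,d'\ge d-jx\quad(j=0,1,2),\qquad\text{and}\qquad -C_1d'\ge z\ \text{ if the run is augmented.}\tag{3}$$

For $s<C_1$, this is Lemma B.1. For $s>C_1$, we have $t(s)\le C_0-c_2$ and $-d'=g'/\kappa\ge g'$, so the lemma still gives the cases $j=1,2$. The two remaining inequalities follow from the lemma and $x\le(1-\kappa)z\le(1-\kappa)d$:

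$$C_0g'\ge C_1g'\ge d-x\ge\kappa d,\qquad\quad C_1g'\ge C_2g'\ge z-x\ge\kappa z.$$

**Four phases.** Put $\theta:=1-2\kappa-\eta\ge0$. Since $C_0+C_2=2C_1+c_1-c_2$,

$$T=\kappa C_2+\theta C_1+\kappa C_0+\eta C_1.$$

Split $[0,T]$ into consecutive intervals of these four lengths. Let $d_0,\dots,d_4$ be the values of $d$ at their endpoints, so that $d_0=\tau-f(Y)$ and $d_4\ge z$.

By (3), the function $e^{s/C_j}(d(s)-jx)$ is non-increasing. Use this with $j=2,1,0$ on the first three intervals, and use the last inequality of (3) on the fourth if $\eta>0$:

$$e^\kappa(d_1-2x)\le d_0-2x,\qquad e^\theta(d_2-x)\le d_1-x,\qquad e^\kappa d_3\le d_2,\qquad d_4\le d_3-\eta z.$$

These inequalities also hold when some $C_j$ is zero. In that case Lemma B.1 at $t=0$ gives $d\le jx$ throughout, and it gives $z\le0$ if $j=1$ and the run is augmented.

Chaining the four inequalities yields

$$(1+\eta)e^{2\kappa+\theta}z\le e^{2\kappa+\theta}d_3\le e^{\kappa+\theta}d_2\le e^{\kappa+\theta}x+e^\kappa(d_1-x)\le d_0+(e^{\kappa+\theta}+e^\kappa-2)x.$$

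This is (2). ∎

### C.2 Positive Modified Greedy

Take $Y=\emptyset$ and $x=a$, which is valid because $f(o\mid\emptyset)\le f(\{v^*\})\le a$. Suppose $a<2\tau/5$. Then $\tau>0$, $z>3\tau/5$ and $x<2z/3$, so $(\kappa,\eta)=(1/3,0)$ is admissible. Since $e^{1/3}<3/2$ and $e^{2/3}<2$, inequality (2) gives

$$\tfrac35e\tau<ez\le\tau+\tfrac32a<\tfrac85\tau.$$

This contradicts $e>8/3$. ∎

### C.3 Positive Greedy+Max

With $(\kappa,\eta)=(0,1)$ and any valid $x$, inequality (2) reads $2(\tau-a)\le\tau-f(Y)$. ∎

### C.4 Two Set Enumeration Positive Greedy

Write $Y=\{y_1,y_2\}$. For $o\in O\setminus Y$, submodularity, the choice of $Y$ and $f(\emptyset)\ge0$ give

$$2f(o\mid Y)\le f(o\mid\{y_1\})+f(o\mid\{y_2\})\le2f(Y)-f(\{y_1\})-f(\{y_2\})\le f(Y).$$

So we may take $x=f(Y)/2$. With $(\kappa,\eta)=(0,0)$, inequality (2) rearranges to

$$a\ge\alpha\tau+(1-\alpha)f(Y)-\alpha x=\alpha\tau+\left(1-\tfrac32\alpha\right)f(Y).\qquad∎$$

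### C.5 One Set Enumeration Positive Greedy+Max

The first bound is Corollary 3.1.2. For the second, take $x=f(Y)$, which is valid because $f(o\mid Y)\le f(\{o\})\le f(Y)$ for $o\in O\setminus Y$.

Suppose $a<5\tau/8$, that is, $z>3\tau/8$. The first bound gives $x\le2a-\tau<\tau/4<2z/3$, so $(\kappa,\eta)=(1/3,1/5)$ is admissible. Since $e^{4/5}>20/9$, $e^{1/3}<7/5$ and $e^{7/15}<8/5$, inequality (2) gives

$$\tfrac83z\le\tfrac65e^{4/5}z\le\tau+\big(e^{1/3}+e^{7/15}-3\big)x\le\tau.$$

This contradicts $z>3\tau/8$. ∎

## D Analysis of Sample Greedy

The procedure $\mathrm{SG}(1)$ is PMG, which gives the ratio $2m/5$.

Now fix $0<p\le1/2$. Let $S$ and $R$ be the sets of items accepted and discarded by $\mathrm{SG}(p)$. For $u\in S\cup R$, let $w(u)\ge0$ be its marginal gain when its coin is tossed. Extend $w$ additively, so that $w(S)\le f(S)$. We claim that every outcome satisfies

$$f(S\cup O)\le f(S)+f(\{v^*\})+w(S\setminus O)+w(R\cap O).\tag{4}$$

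Let $U:=\{o\in O\setminus(S\cup R):f(o\mid S)>0\}$. By submodularity,

$$f(S\cup O)\le f(S)+w(R\cap O)+\sum_{o\in U}f(o\mid S).$$

This proves (4) if $U$ is empty. Otherwise, let $r$ be a costliest item of $U$ and let $\rho:=\max_{o\in U}f(o\mid S)/c(o)$. Since the run has stopped, $r$ does not fit $S$. Let $S'$ be the first set of the run that $r$ does not fit.

Every $u\in S'$ was chosen while all items of $U$ were available and fitted. Hence $w(u)\ge\rho\,c(u)$, by the greedy rule and submodularity. Moreover,

$$c(S')+c(r)>b\ge c(S'\cap O)+c(U),$$

so $c(U\setminus\{r\})<c(S'\setminus O)$. Therefore

$$\sum_{o\in U}f(o\mid S)\le f(r\mid S)+\rho\,c(S'\setminus O)\le f(\{v^*\})+w(S\setminus O),$$

which proves (4).

Each $w(u)$ is determined before the coin for $u$ is tossed, so $\mathbb E\,w(R\cap O)=\frac{1-p}{p}\,\mathbb E\,w(S\cap O)$. As $\frac{1-p}{p}\ge1$, Lemma B.2 and (4) give

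$$(1-(1-m)p)f(O)\le\tfrac1p\,\mathbb E f(S)+f(\{v^*\})\le\left(1+\tfrac1p\right)\mathbb E f(S_{\rm out}).$$

Thus $\mathrm{SG}(p)$ has ratio at least $\varphi_m(p):=p(1-(1-m)p)/(1+p)$. In particular, $\varphi_m(1/2)=(1+m)/6$.

For $m<1/5$, take $y=\delta\lfloor m/\delta\rfloor$. Then $0<p(y)\le1/2$ and

$$\varphi_m(p(y))\ge\varphi_y(p(y))=\big(\sqrt{2-y}-\sqrt{1-y}\big)^2.$$

The last expression is Lipschitz on $[0,1/5]$, and $0\le m-y<\delta$. This proves Corollary 3.1.5 and completes the proof of Theorem 1.1. ∎

## E Recovering the Bounds of Cheng and Tang

This appendix only compares formulas. Theorem and corollary numbers here refer to Cheng and Tang (2026).

Fix $\lambda\ge1$ and put $\mu:=m/\lambda\in[0,1]$. Their residual monotonicity ratio is $m'=(m-\mu)/(1-\mu)$, with $m'=1$ if $\mu=1$. In both cases $0\le m'\le m$ and $m=m'+\mu(1-m')$.

**The template (Theorem 3.1).** Their proof gives $A=\alpha_{\mathcal R}m$ and $B=(\beta_{\mathcal R}-\alpha_{\mathcal R})(1-\mu)$. The constant $\alpha_{\mathcal R}$ is $\alpha/2$, $1/2$, $\alpha$ and $0.6174\ldots$ for PMG, PG+Max, 2EPG and 1EPG+Max, respectively. The constant $\beta_{\mathcal R}$ is $0$ for the first two and an unspecified positive number for the last two. Table 1 gives values of $A$ at least as large, with $B\ge0$. Their statement follows, with $\beta_{\mathcal R}=\alpha_{\mathcal R}$ for the last two algorithms.

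**PMG and PG+Max (Theorems C.1 and C.2).** Their ratio for PMG is $\max\{\alpha m/2,h_1^\lambda(m)\}$, where $h_1^\lambda(m)\le(1-e^{-1/2})m^2/\lambda$. Both terms are at most $2m/5$. Their ratio for PG+Max is $m/2$, as here.

**2EPG (Corollary 3.1.3 and Theorem C.3).** Their bound is $\alpha m'f(O)+t_2f(Y)$, where $t_2=\mu-\frac32\alpha+\alpha\mu(1-m')$. Ours exceeds it by

$$\alpha\mu(1-m')\big(f(O)-f(Y)\big)+(1-\mu)f(Y)\ge0.$$

Their ratio is the larger of $\alpha m'+\min\{0,t_2\}$ and their PMG ratio. Both are at most $\alpha m$.

**1EPG+Max (Corollary 3.1.4 and Theorem C.4).** Their coefficients $m'/2$ and $\mu m'/2$ are at most our $m/2$ and $1/2$. Their ratio is $\max\{m/2,h_3^\lambda(m)\}$, where

$$h_3^\lambda(m)\le\frac{m'}2+\frac{\mu(2-m')}8=\frac{5m}8-\frac{m'(1-\mu)+3\mu(1-m')}8\le\frac{5m}8.$$

**SG (Corollary 3.1.5 and Theorem C.5).** Their ratio is $\max\{h_4(m),h_1^\lambda(m)\}$, with the same $h_4$ as ours. Indeed, with $q=\sqrt{(2-m)(1-m)}$, their main term for $m<1/5$ is

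$$-\frac{(q+m-2)(q+m-1)}{q}=3-2m-2q=\big(\sqrt{2-m}-\sqrt{1-m}\big)^2.$$
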